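# Convex constraints that break every transposition give subexponential spatial Branch-and-Bound trees for circle packing in a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest spatial Branch-and-Bound tree that certifies an optimal packing of $n$ equal circles in a square to relative tolerance $\varepsilon\le 1/10$, using the point-packing formulation and branching on coordinates. Suppose that convex symmetry-breaking constraints break every transposition of two circles, as any convex fundamental domain does. We prove that there is then a tree with $2^{O(n^{9/10}\log n\log(n/\varepsilon))}$ leaves that uses only the McCormick relaxation. This is subexponential for every polynomially small tolerance. Without symmetry breaking, $2^{\Omega(n)}$ leaves are needed even if the quadratic terms are convexified exactly. For the constraints of Costa, Hansen and Liberti we determine the exponent up to logarithmic factors: it is $n$ for the weak ones, $\sqrt n$ for the strong ones, and $\sqrt n+n/L$ for the mixed ones with block length $L\ge2$.

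*Keywords:* symmetry, narrowing, circle packing, Branch-and-Bound tree size, separators

## 1. Introduction

Packing equal circles is a standard test for global optimization software, and a standard example of a symmetric problem. We consider it in the following form.

> Point Packing in a Square (PPS). Given an integer $n\ge2$, find the largest number $d_n$ such that the unit square contains $n$ points at mutual distance at least $d_n$.

The largest radius of $n$ equal circles packed in the unit square is $d_n/(2+2d_n)$.

### 1.1. Solution approaches

Specialized geometric and interval methods have solved instances with about thirty circles [2, 3]. General-purpose spatial Branch-and-Bound (sBB) stops much earlier, and the $n!$ relabellings of each packing are an obvious suspect. Costa, Hansen and Liberti [1] introduced weak, strong and mixed Symmetry-Breaking Constraints (SBCs) and measured large reductions in tree size. Their experiments favoured the mixed SBCs with block length $L=2$. Sorting constraints remain in use in recent computational work [4, 5]. General constructions of SBCs from a group include stabilizer chains [6] and generalized Dirichlet domains [7].

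### 1.2. Tree size: what is known

The theory of SBCs for the PPS has concentrated on the root node. Khajavirad [9], proving conjectures of Anstreicher [8], showed that the usual linear and semidefinite bounds stay above a positive constant with the usual SBCs, although $d_n\to0$. This leaves open what SBCs do to the whole tree. Exponential lower bounds for symmetric integer programs go back to Jeroslow [10]; see [11] for recent work on tree size.

Outside sBB, separator algorithms select $n$ disjoint equal discs among $M$ candidates in time $M^{O(\sqrt n)}$ [12, 13]. Applied to a grid, they solve the PPS to tolerance $\varepsilon$ in time $(n/\varepsilon)^{O(\sqrt n)}$. These algorithms work with unlabelled locations. The sBB works with labelled variables, every two circles share a constraint, and so the constraint graph has no small separator. We know of no published subexponential bound on sBB trees for the PPS.

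### 1.3. Contents and contributions

Sect. 2 defines the trees and the SBCs. The main result is Theorem 1 in Sect. 3: *every* convex system of SBCs that breaks all transpositions admits a subexponential tree at polynomially small tolerance. Nothing else is assumed about the system. In particular, its inequalities need not be aligned with the branching directions. The proof uses such constraints to confine the centres near segments that rarely cross, which makes planar separators available to sBB.

Sect. 4 treats the SBCs of [1]. Table 1 summarizes the bounds. Sect. 5 shows that two systems retaining equally many relabellings can have very different smallest trees. All results are asymptotic and concern the best choice of branchings; we do not analyse the default rule of any solver.

| SBCs | Lower bound | Upper bound |
|---|---|---|
| none, or weak | $\Omega(n)$ | $O(n\lambda)$ |
| mixed, $L\ge2$ | $\Omega(\sqrt n+n/L)$ | $O((\sqrt n+n/L)\lambda)$ |
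| strong | $\Omega(\sqrt n)$ | $O(\sqrt n\,\lambda)$ |
| any convex fundamental domain | – | $O(n^{9/10}\lambda)$ |

Table 1: Logarithm of the smallest number of leaves, for $0<\varepsilon\le1/10$ and $\lambda=\log n\,\log(n/\varepsilon)$.

## 2. The PPS formulation

Let $Q=[0,1]^2$ and $p_i=(x_i,y_i)$. We call $i\le n$ a *label*. For a closed convex set $F\subseteq Q^n$, consider

$$\max\ \alpha\qquad\text{s.t.}\qquad \forall i<j\le n\quad \|p_i-p_j\|^2\ge\alpha,\qquad p\in F. \tag{1}$$

The set $F$ describes the SBCs. It is a *narrowing* if it contains an optimal configuration of the PPS.

Throughout, $0<\varepsilon\le1/10$, $n$ exceeds an absolute constant, logarithms are binary, and all implied constants are absolute. We write $\lambda=\log n\,\log(n/\varepsilon)$.

By comparing areas, an $a\times b$ rectangle holds at most

$$\frac{4(a+d)(b+d)}{\pi d^2} \tag{2}$$

points at mutual distance at least $d$. Together with a square grid, this gives

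$$n^{-1/2}\le d_n\le\bigl(2/\sqrt\pi+o(1)\bigr)\,n^{-1/2}. \tag{3}$$

### 2.1. Relaxations and trees

Each node of an sBB tree carries a box $B\subseteq Q^n$, with $B=Q^n$ at the root. A branching splits the range of one coordinate, at any value, into two closed intervals.

The *McCormick bound* [14] at $B$ replaces $x_i^2$ and $x_ix_j$ in (1) by variables $X_i$ and $W_{ij}$. These are subject to the secant and McCormick inequalities on $B$. The same is done for $y$, and the constraint $p\in B\cap F$ is kept. If the ranges of $x_i$ and $x_j$ have length at most $\tau$, these inequalities imply

$$X_i\le x_i^2+\tau^2/4,\qquad W_{ij}\ge x_ix_j-\tau^2/4. \tag{4}$$

The *hull bound* at $B$ is

$$\sup_\mu\ \min_{i<j}\ \mathbb E_\mu\|p_i-p_j\|^2,$$

where $\mu$ ranges over finitely supported probability distributions on $B\cap F$. It convexifies all quadratic terms jointly and exactly. It is therefore at least as tight as the McCormick, first-level RLT, basic semidefinite and Boolean quadric relaxations studied in [8, 9]. Both bounds are $-\infty$ if $B\cap F=\emptyset$.

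A *certificate* is a finite tree whose leaves all have bound at most $(1+\varepsilon)^2d_n^2$. This is what sBB must produce to stop at relative gap $\varepsilon$ when it has an optimal incumbent. Let $T(F,\varepsilon)$ and $T^*(F,\varepsilon)$ be the least numbers of leaves of a certificate for the McCormick bound and for the hull bound, respectively. Then $T^*\le T$. We prove upper bounds on $T$ and lower bounds on $T^*$.

### 2.2. Breaking transpositions

We say that $F$ *breaks* the pair $\{i,j\}$, or the corresponding transposition, if there is a unit vector $a_{ij}\in\mathbb R^2$ such that

$$\forall p\in F\qquad \langle a_{ij},\,p_j-p_i\rangle\ge0. \tag{5}$$

We set $a_{ji}=-a_{ij}$. A *convex fundamental domain* is a closed convex set $F$ whose $n!$ images under relabelling cover $Q^n$ and have disjoint interiors.

**Proposition 1.** *Let $F$ be convex with nonempty interior. Then $F$ breaks $\{i,j\}$ if and only if the interior of $F$ is disjoint from its image under the exchange of $p_i$ and $p_j$. In particular, a convex fundamental domain breaks every pair.*

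*Proof.* If (5) holds, it is strict on the interior, and the exchange reverses it. Conversely, if the two interiors are disjoint, no interior point has $p_i=p_j$. The image of the interior under $p\mapsto p_j-p_i$ is then an open convex set that misses the origin. A line through the origin bounds it, and (5) follows by taking closures. □

For example, take distinct $z_1,\dots,z_n\in\mathbb R^2$ and require the identity to maximize $\sum_i\langle z_{\pi(i)},p_i\rangle$ over all permutations $\pi$. This Dirichlet domain satisfies (5) with $a_{ij}$ parallel to $z_j-z_i$. Thus every pair may have its own direction.

## 3. Why breaking all transpositions is enough

**Theorem 1.** *Let $F\subseteq Q^n$ be closed and convex, and let $1\le k\le n$. Suppose that each label belongs to fewer than $k$ unbroken pairs. Then*

$$\log T(F,\varepsilon)=O\bigl(n^{9/10}k^{1/10}\lambda\bigr).$$

*In particular, $\log T(F,\varepsilon)=O(n^{9/10}\lambda)$ for every convex fundamental domain $F$.*

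We first turn the construction of a tree into a search game, and then give a strategy in four stages.

### 3.1. A search game

Put $N=\lceil3/(\varepsilon d_n)\rceil$ and $\tau=1/N$. Divide $Q$ into $N^2$ closed square cells of side $\tau$. A vector $q=(q_1,\dots,q_n)$ of cell centres is *admissible* if the product of its cells meets $F$. For an admissible $q$ and a broken pair, (5) gives

$$\langle a_{ij},\,q_j-q_i\rangle\ge-2\tau. \tag{6}$$

An admissible $q$ is hidden, and two kinds of moves are allowed.

- To *pin* a label $i$ is to ask for $q_i$.
- A *test* is an ordered list of conditions, at most one per label. Each condition says that a specified coordinate of $q_i$ lies in a specified, possibly empty, interval. The answer either confirms all conditions or names the first one that fails.

The game ends at a *collision*, that is, when two pinned labels satisfy $\|q_i-q_j\|\le d_n$.

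**Lemma 1.** *If a strategy finds a collision within $m$ moves for every admissible $q$, then $T(F,\varepsilon)\le(16n/\varepsilon^2)^m$.*

*Proof.* We implement the moves by branching along cell boundaries. A pin produces at most $N^2\le16n/\varepsilon^2$ open nodes. A test is a path of at most $2n$ branchings, continued on the side where the current condition holds, so it produces at most $2n+1$ open nodes.

Every resulting box is a union of products of cells. If it meets $F$, the answers leading to it are those of some admissible $q$. If it does not, its bound is $-\infty$ and we make it a leaf.

Every other leaf has a collision between two labels $i,j$. Throughout its box, $\|p_i-p_j\|\le d_n+\sqrt2\tau$. By (4), its bound is at most

$$(d_n+\sqrt2\tau)^2+2\tau^2\le(d_n+3\tau)^2\le(1+\varepsilon)^2d_n^2.\qquad\square$$

A single test can thus restrict all $n$ labels, at no greater cost than pinning one.

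The *room* of a label $j$ is the set of values of $q_j$ over all admissible $q$ consistent with the answers so far. A set $U$ of unpinned labels is *blocked* if, however we choose one point in the room of each label of $U$, two of the chosen and pinned points are within distance $d_n$. If the empty set is blocked, a collision has been found.

**Lemma 2.** *(a) The set of all unpinned labels is blocked. (b) A blocked set remains blocked after further moves, once the newly pinned labels are removed from it. (c) If a blocked set is divided into parts, and rooms in different parts are more than $d_n$ apart, then some part is blocked.*

*Proof.* Part (a) is the definition of $d_n$. Part (b) holds because rooms only shrink and each label is pinned inside its room. For (c), if each part had a choice with no close pair, the union of these choices would have none. □

For the rest of this section, set

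$$w=(k/n)^{3/10},\qquad \Delta=nw^{2/3}.$$

If $w>1/10$, pinning all labels proves Theorem 1, so assume $w\le1/10$. We have $k\le\Delta$. Since $n$ is large, (3) also gives $30\tau\le d_n\le w$.

### 3.2. Confining the centres near segments

For an unpinned label $j$, define the convex set

$$K_j=\{z\in Q:\ \langle a_{ij},z-q_i\rangle\ge-2\tau\text{ for all pinned }i\text{ with }\{i,j\}\text{ broken}\}.$$

It contains $q_j$ by (6), and it only shrinks as the game proceeds.

**Lemma 3.** *With $O(w^{-3}(k+\log n))$ pins we can ensure that $K_j$ lies in a strip of width $6w$ for every unpinned $j$.*

*Proof.* Fix $z\in w\mathbb Z^2\cap Q$. Let $U$ be the set of unpinned labels $j$ for which $K_j$ contains the disc of radius $w$ about $z$. We claim that if $|U|\ge26k/w$, then pinning some $i\in U$ removes at least $w|U|/52$ labels from $U$, whatever the answer.

For each $i\in U$, let $u_i$ be an answer to pinning $i$ that removes the fewest labels. Let $v_i$ be the unit vector along $z-u_i$, chosen arbitrarily if $u_i=z$. Suppose that $\{i,j\}$ is broken and that $j$ stays in $U$ after this answer. Then $\langle a_{ij},z-u_i\rangle\ge w-2\tau\ge w/2$. As $\|z-u_i\|\le\sqrt2$, we obtain

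$$\langle a_{ij},v_i\rangle>w/3. \tag{7}$$

Divide the unit circle into at most $13/w$ arcs of length at most $w/2$. One arc contains $v_i$ for all $i$ in a set $V\subseteq U$ with $|V|\ge w|U|/13\ge2k$.

Let $\{i,j\}\subseteq V$ be broken. If $u_i$ does not remove $j$ and $u_j$ does not remove $i$, then (7) and $a_{ji}=-a_{ij}$ give

$$\langle a_{ij},v_i-v_j\rangle>2w/3,$$

which contradicts $\|v_i-v_j\|\le w/2$. Every broken pair in $V$ therefore accounts for a removal. There are at least $|V|(|V|-k)/2\ge|V|^2/4$ such pairs, so some $u_i$ removes at least $|V|/4$ labels. By the choice of $u_i$, the claim follows.

After $O(w^{-1}\log n)$ such pins we have $|U|<26k/w$, and we pin the rest of $U$. We do this for each of the $O(w^{-2})$ points $z$.

Now no $K_j$ with $j$ unpinned contains a disc of radius $2w$, since that disc would contain one of the discs just treated. By Blaschke's theorem [15], the minimum width of a compact convex planar set is at most three times its inradius. □

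For each unpinned $j$, let $\ell_j$ be the middle line of its strip. Choose a coordinate axis over which $\ell_j$ has slope at most $1$ in absolute value. The *shadow* $s_j$ is the point of $\ell_j$ that has the same coordinate on this axis as $q_j$. Then

$$\|s_j-q_j\|\le3\sqrt2\,w<5w. \tag{8}$$

By (6) and (8), every broken pair of these labels satisfies

$$\langle a_{ij},\,s_j-s_i\rangle\ge-11w. \tag{9}$$

From now on we maintain a closed segment $S_j\subset\ell_j$ known to contain $s_j$. Initially it is the part of $\ell_j$ over $[0,1]$, which has length at most $\sqrt2$. Membership of $s_j$ in a subsegment is a condition on one coordinate of $q_j$, so it may appear in a test.

### 3.3. Uncrossing the segments

Call an ordered pair $(i,j)$ of unpinned labels *separated* if $\{i,j\}$ is broken and

$$\forall s\in S_i,\ z\in S_j\qquad\langle a_{ij},z-s\rangle\ge-12w. \tag{10}$$

This property persists when the segments shrink. The next argument is in the spirit of Kleitman and Winston [18]: every unfavourable answer eliminates many possibilities.

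**Lemma 4.** *With $O(n/(\Delta w))$ moves we can ensure that at most $3n\Delta$ ordered pairs of distinct unpinned labels are not separated.*

*Proof.* Say that $s\in S_i$ *cuts* an unpinned label $j$ if $\{i,j\}$ is broken and $\langle a_{ij},z-s\rangle<-12w$ for some $z\in S_j$. Call $s$ *quiet* if it cuts at most $\Delta$ labels. Cutting is an open condition, so the quiet points of $S_i$ form a closed set. Their convex hull $S_i'$ is either empty or a segment with quiet endpoints.

Test whether $s_i\in S_i'$ for all unpinned $i$. If the test fails at $i$, pin $i$. The revealed shadow $s_i$ cuts more than $\Delta$ labels. For each such label $j$, (9) lets us replace $S_j$ by

$$\{z\in S_j:\langle a_{ij},z-s_i\rangle\ge-11w\}.$$

This segment contains $s_j$ and is shorter by at least $w$. Recompute the sets $S_i'$ and test again. The total length is initially at most $\sqrt2n$, so there are at most $\sqrt2n/(\Delta w)$ failures.

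When the test succeeds, replace every $S_i$ by $S_i'$. If $\{i,j\}$ is broken and neither endpoint of $S_i'$ cut $j$, then (10) holds by linearity. Each $i$ therefore has at most $2\Delta+k\le3\Delta$ exceptions. □

### 3.4. Clearing the endpoints

Separated segments may still all be close to each other, for instance if they radiate from one point. The distance constraints let us remove this obstruction.

Let $G$ be the graph on the unpinned labels in which $i$ and $j$ are adjacent when $\operatorname{dist}(S_i,S_j)\le12w$.

**Lemma 5.** *With $O(n^2w/\Delta)$ further moves we can either find a collision or ensure that $G$ has at most $5n\Delta$ edges.*

*Proof.* Tile the plane with closed squares of side $w$. Call a tile *crowded* if more than $\Delta$ segments are within distance $38w$ of it at the start of this stage. Each segment is that close to $O(1/w)$ tiles, so $O(n/(\Delta w))$ tiles are crowded.

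Let $S_i''$ be the convex hull of the part of $S_i$ covered by uncrowded tiles. Test whether $s_i\in S_i''$ for all unpinned $i$. On failure, pin the failing label and repeat with the same sets $S_i''$.

A failing label has its shadow in a crowded tile. By (8), its point lies in the concentric square of side $11w$. By (2) and (3), this square holds $O(w^2n)$ pinned points unless there is a collision. There are therefore $O(n^2w/\Delta)$ failures.

When the test succeeds, replace every $S_i$ by $S_i''$. All endpoints now lie in uncrowded tiles.

Consider an edge $\{i,j\}$ of $G$ with $(i,j)$ separated. By (10), the translate $S_j+13w\,a_{ij}$ is disjoint from $S_i$. Its distance from $S_i$ is at most $25w$. The distance between two disjoint segments in the plane is attained at an endpoint of one of them. Translating back, an endpoint of one of $S_i,S_j$ is within $38w$ of the other segment.

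Each endpoint is that close to at most $\Delta$ segments, so there are at most $2n\Delta$ such edges. By Lemma 4 there are at most $3n\Delta$ others. □

### 3.5. Separating the labels

A *string graph* is an intersection graph of arcs in the plane or, equivalently, of arcwise connected planar sets. We use Lee's theorem [16]: from a string graph with $m$ edges one can delete $O(1+\sqrt m)$ vertices so that every remaining component has at most two thirds of the original vertices. Matoušek's earlier bound [17] would serve at the cost of one more logarithm.

*Proof of Theorem 1.* Carry out Lemmas 3, 4 and 5. The graph $G$ is the intersection graph of the closed $6w$-neighbourhoods of the segments. Each of its induced subgraphs is thus a string graph with at most $5n\Delta$ edges. By (8), the rooms of nonadjacent labels are more than $2w>d_n$ apart.

Let $U$ be the set of all unpinned labels, which is blocked. Pin a separator of $G[U]$ of size $O(\sqrt{n\Delta})$. By Lemma 2, either there is a collision or one of the remaining components is blocked. In the latter case, replace $U$ by that component and repeat. A collision occurs within $O(\log n)$ rounds.

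The four stages use

$$O\Bigl(w^{-3}(k+\log n)+\frac{n}{\Delta w}+\frac{n^2w}{\Delta}+\sqrt{n\Delta}\,\log n\Bigr)$$

moves in total. Here $n/(\Delta w)=w^{-5/3}\le kw^{-3}$, and

$$kw^{-3}=\frac{n^2w}{\Delta}=\sqrt{n\Delta}=n^{9/10}k^{1/10}.$$

Lemma 1 completes the proof. □

## 4. Weak, strong and mixed SBCs

The three narrowings of [1] are as follows.

1. *Weak:* $x_1\le x_i$ for all $i$.
2. *Strong:* $x_1\le x_2\le\dots\le x_n$.
3. *Mixed:* the labels are divided into consecutive blocks of length $L\le n/2$, the last possibly shorter. Each block is sorted by $x$. The first labels of the blocks, which we call *leaders*, are sorted by $y$.

For $L=1$ the mixed SBCs are the strong ones with the axes exchanged.

**Theorem 2.** *Let $h=n$ for no SBCs or the weak SBCs, $h=\sqrt n$ for the strong SBCs, and $h=\sqrt n+n/L$ for the mixed SBCs with $2\le L\le n/2$. Then*

$$\Omega(h)\le\log T^*(F,\varepsilon)\le\log T(F,\varepsilon)\le O(h\lambda).$$

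At polynomially small tolerance, the choice $L=2$ is therefore exponentially worse than plain sorting. This reverses, for large $n$ and optimal branching, the ranking that [1] observed on small instances of the radius formulation.

### 4.1. Upper bounds

**Proposition 2.** *If the labels are divided into $b$ chains, each sorted by $x$ throughout $F$, then $\log T(F,\varepsilon)=O((\sqrt n+b)\lambda)$.*

*Proof.* One test finds the first label of a chain whose abscissa in $q$ exceeds a given value $t$, if there is one. Earlier labels have abscissa at most $t$. By admissibility, this label and all later ones have abscissa at least $t-\tau$.

We maintain a blocked set $U$ and an interval $I$ containing the abscissae of its rooms. Initially $U$ contains all labels and $I=[0,1]$. Let $c$ be the midpoint of $I$, and test each chain at $c-d_n$ and at $c+d_n$. This divides $U$ into three sets:

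- $U^-$, with abscissae at most $c-d_n$;
- $U^0$, with abscissae in $[c-d_n-\tau,\ c+d_n]$;
- $U^+$, with abscissae at least $c+d_n-\tau$.

Pin the labels of $U^0$ one by one. By (2) and (3), after $O(\sqrt n)$ pins we have either exhausted $U^0$ or found a collision. By Lemma 2, one of $U^-,U^+$ is then blocked, and we continue with it in the corresponding half of $I$.

Once $I$ is shorter than $d_n$, both $U^-$ and $U^+$ are empty. A collision thus occurs within $O(\log n)$ rounds of $O(\sqrt n+b)$ moves each, and Lemma 1 applies. □

Taking $b=n$, $b=1$ and $b=\lceil n/L\rceil$ gives the upper bounds of Theorem 2.

### 4.2. Lower bounds

We adapt the Prover–Delayer argument of Pudlák and Impagliazzo [19], in the form commonly used for the pigeonhole principle, to the hull bound. Put $D=\sqrt{1.6/n}$. Since $1.21\cdot4/\pi<1.6$, (3) gives $D>(1+\varepsilon)d_n$.

Fix a partition of the labels into groups. A *menu system* gives each group a nonempty finite set of placements of its points, such that every combination of placements lies in $F$. We identify the system with the set of these combinations. It is *live* if independent uniform choices from the menus give $\mathbb E\|p_i-p_j\|^2\ge D^2$ for all $i\ne j$.

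Every system is *$0$-resistant*. For $t\ge1$, a system is *$t$-resistant* if it is live and has the following property. For each group with at least two placements, and each of those placements, it contains a $(t-1)$-resistant system in which the group has only that placement.

**Lemma 6.** *If a $t$-resistant system exists, then $T^*(F,\varepsilon)\ge2^t$.*

*Proof.* We show, by induction on the size of the subtree, that a node of a certificate whose box contains a $t$-resistant system has at least $2^t$ leaves in its subtree. This is trivial for $t=0$. For $t\ge1$ the hull bound is at least $D^2$, so the node is not a leaf.

If one child contains the whole system, apply induction to that child. Otherwise, consider the group of the branching variable. It has at least two placements, and each child admits one of them. Each child therefore contains a $(t-1)$-resistant system and contributes at least $2^{t-1}$ leaves. □

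*Proof of the lower bounds in Theorem 2.* Suppose that some labels are fixed permanently, at mutual distance at least $D$. Choose *sites* at distance at least $\sqrt2D$ from each other and at least $D$ from the fixed points. Form $M$ disjoint sets of sites, called *slots*. Give each remaining group one placement on distinct sites of each slot, and suppose that all combinations lie in $F$.

Consider the systems in which some groups occupy distinct slots and every other group has all free slots as its menu. Such a system is live if at least two slots are free. Indeed, two undecided groups then choose different slots with probability at least $1/2$, and all other pairs of points are always at least $D$ apart. By induction, a system with at least $t+1$ free slots is $t$-resistant. Hence $T^*\ge2^{M-1}$.

It remains to choose the groups and slots. We fix the leaders for the mixed SBCs, label $1$ for the weak SBCs or no SBCs, and no label for the strong SBCs. The fixed labels are placed, in order of increasing $y$, on a grid of spacing $D$ in $[0,0.85]\times[0,1]$. This grid has at least $0.85/D^2\ge\lceil n/2\rceil$ points.

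First take at least $\sqrt{n/3.2}$ sites on the line $x=1$. Let each site be a slot and each remaining label a group. Every combination satisfies the SBCs in question, so $\log T^*=\Omega(\sqrt n)$ in all cases.

Next take the sites on a grid of spacing $\sqrt2D$ in $[0.9,1]\times[0,1]$. There are at least $0.1/(2D^2)=n/32$ of them. For the weak SBCs or no SBCs, singleton groups and slots give $\log T^*\ge n/32-1$.

For the mixed SBCs, let each block without its leader be a group. Use slots of $L$ sites, filled in order of increasing $x$. Every combination satisfies the mixed SBCs, so $\log T^*\ge\lfloor n/(32L)\rfloor-1$. Together with the first construction, this gives $\Omega(\sqrt n+n/L)$. □

## 5. Why counting symmetric solutions is not enough

SBCs are usually motivated by the number of equivalent solutions they remove. That number does not determine the size of the tree.

For even $n$, let $F_\parallel$ sort each half of the labels by $x$. Let $F_\perp$ sort the first half by $x$ and the second half by $y$. Each of these narrowings retains exactly $\binom n{n/2}$ of the $n!$ labellings of a generic configuration.

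**Theorem 3.** *For even $n$, $\log T(F_\parallel,\varepsilon)=O(\sqrt n\,\lambda)$, whereas $\log T^*(F_\perp,\varepsilon)=\Omega(n)$.*

*Proof.* The first bound is Proposition 2 with $b=2$.

For the second, take an $m\times m$ grid of spacing $D$ in $Q$, where $m=\lfloor1/D\rfloor+1$. Then $n/2\le0.8m^2$. Call the first half of the labels red and the second half blue. Assign the red labels in order to columns, and the blue labels in order to rows, with at most $0.81m$ labels on each line. Any placement of the labels on their own lines lies in $F_\perp$.

Each label is a group, and labels are fixed one at a time at distinct grid points. A column is *closed* once it holds at least $m/20$ fixed blue labels. A row is *closed* once it holds at least $m/20$ fixed red labels. The menu of an undecided red label consists of the unoccupied points of its column that are not in closed rows. Blue menus are defined symmetrically.

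Menus only shrink, and no column ever holds more than $m/20+1$ blue labels. As long as at most $m^2/400$ labels are fixed, at most $m/20$ rows are closed. Every undecided red label then has at least

$$m-0.81m-(m/20+1)-m/20\ge4$$

points in its menu. The same holds for blue labels.

A uniform choice among at least four collinear grid points has variance at least $5D^2/4$. By independence, every pair involving an undecided label has expected squared distance at least $D^2$. Fixed labels are at least $D$ apart. All these systems are therefore live, and the initial one is $\lfloor m^2/400\rfloor$-resistant. Lemma 6 gives $\log T^*\ge\lfloor n/640\rfloor$. □

In particular, the hypothesis of Theorem 1 cannot be replaced by the requirement that at most $2^n$ labellings survive.

## 6. Conclusion

For circle packing in a square at polynomially small tolerance, any convex constraints that break all transpositions reduce the smallest sBB tree from exponential to subexponential size. Constraints that break the symmetry only partly, including the mixed SBCs with bounded block length, can leave it exponential.

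We do not claim that the exponent $9/10$ is optimal. The strong SBCs show that no exponent below $1/2$ can hold for all convex fundamental domains. It also remains open whether a cheap branching rule attains these bounds, and whether Theorem 1 has an analogue for spheres, since Sects. 3.4 and 3.5 rely on planarity.
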